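\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\argmin{\mathop{\rm argmin}}
\def\R{\mathbb{R}}
\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}
\def\cV{\mathcal{V}}

\title{\LARGE\bf A short proof of the rate statements for inexact augmented
Lagrangian schemes with misspecified constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a convex function $f(x;\theta^*)$ subject to
$h(x;\theta^*)\le 0$ when $\theta^*$ is known only through estimates
$\theta_k\to\theta^*$. Ahmadi, Aybat, and Shanbhag bounded the dual
suboptimality, primal infeasibility, and primal suboptimality of an inexact
augmented Lagrangian scheme for this problem. We derive all of their bounds,
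with the same constants, from one completion of the square. The argument also
improves their two $\cO(1/\sqrt{k})$ rates to $\cO(1/k)$.
\end{abstract}

\section{Introduction}
Consider the parametrized convex program
\begin{equation}
\min_{x\in X}\ \{f(x;\theta):\ h(x;\theta)\le 0\},
\tag{$\mathcal{C}(\theta)$}
\end{equation}
where $X\subseteq\R^n$, $\theta\in\Theta\subseteq\R^d$, and $h$ takes values in
$\R^m$. The instance to be solved is $\mathcal{C}(\theta^*)$, but $\theta^*$ is
the solution of a separate learning problem, and iteration $k$ must work with
an estimate $\theta_k$.

The augmented Lagrangian method goes back to Hestenes~\cite{hes} and
Powell~\cite{pow}, and its dual theory to Rockafellar~\cite{roc}. Ahmadi,
Aybat, and Shanbhag~\cite{aas} adapted it to the misspecified setting, and
treated conic constraints in~\cite{ext}. For a constant penalty and averaged
iterates, their main result gives \emph{(i)} dual suboptimality $\cO(1/k)$,
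\emph{(ii)} infeasibility $\cO(1/\sqrt{k})$, and \emph{(iii)} an objective
error between $-\cO(1/\sqrt{k})$ and $\cO(1/k)$, all with explicit constants.

The only proof of this result known to us is the one in~\cite{aas,ext}, which
treats the scheme as inexact gradient ascent. It imports from~\cite{roc} that
the augmented dual function is a Moreau envelope, together with an error bound
for its gradient. It shows that this gradient is Lipschitz in $\theta$, by
Danskin's theorem and a perturbation lemma for proximal maps. Nonexpansivity
then bounds the multipliers, the descent lemma gives (i), and a bound on
gradient norms by function gaps turns (i) into (ii).

We use none of these tools. Instead, we test the $k$th subproblem against a
minimizer of the \emph{ordinary} Lagrangian at the \emph{current} estimate
$\theta_k$. The objective then drops out, and what remains is a recursion for
the multipliers. This recursion yields the primal rates directly, and a second
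use of it yields the dual rate. No external result is invoked.

As in~\cite{aas}, $\mathcal{C}(\theta^*)$ has a solution $x^*$ with value
$f^*$, its Lagrangian dual has a solution $\lambda^*$, there is no duality gap,
and the augmented Lagrangian attains its minimum over $X$ (lower semicontinuity
of $f$ in $x$ suffices for this). Section~\ref{sec:pre} sets up the scheme,
Section~\ref{sec:rate} proves the rates, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
Norms are Euclidean, $[u]_+$ is the componentwise positive part, and
$d_{\R^m_-}(u)=\|[u]_+\|$. Fix $\rho>0$. For $\mu\in\R^m_+$ and
$\lambda\in\R^m$, define
\begin{align*}
\cL_0(x,\mu;\theta)&\triangleq f(x;\theta)+\mu^\top h(x;\theta),\\
Q(x,z,\lambda;\theta)&\triangleq f(x;\theta)+\lambda^\top(h(x;\theta)+z)\\
&\qquad+\tfrac{\rho}{2}\|h(x;\theta)+z\|^2,\\
\cL_\rho(x,\lambda;\theta)&\triangleq\min_{z\in\R^m_+}Q(x,z,\lambda;\theta).
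\end{align*}
The dual functions $g_0$ and $g_\rho$ are the infima of $\cL_0$ and $\cL_\rho$
over $x\in X$, and $X^*(\mu;\theta)\triangleq\argmin_{x\in X}\cL_0(x,\mu;\theta)$.

Write $w=\lambda+\rho(h(x;\theta)+z)$. Expanding the squares shows that, for
every $\mu\in\R^m_+$,
\begin{align}
Q(x,z,\lambda;\theta)&=\cL_0(x,\mu;\theta)+\mu^\top z\notag\\
&\quad+\tfrac{1}{2\rho}\left(\|w-\mu\|^2-\|\lambda-\mu\|^2\right).
\label{id}
\end{align}
The whole analysis rests on this identity. With $\mu=0$, it shows that the
minimizing slack $z\ge0$ satisfies
\begin{equation}
w=[\lambda+\rho h(x;\theta)]_+,\qquad w^\top z=0.\label{slack}
\end{equation}
Hence $\cL_\rho=f+\frac{1}{2\rho}(\|[\lambda+\rho h]_+\|^2-\|\lambda\|^2)$ and
$\lambda+\rho\nabla_\lambda\cL_\rho=[\lambda+\rho h]_+$.

Let $z^*\triangleq-h(x^*;\theta^*)\ge0$. Since there is no duality gap,
\begin{equation}
\cL_0(x,\lambda^*;\theta^*)\ge f^*\quad\text{for all }x\in X.\label{saddle}
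\end{equation}
Taking $x=x^*$ gives $(\lambda^*)^\top z^*=0$ and
$x^*\in X^*(\lambda^*;\theta^*)$.

The assumptions and the scheme below are those of~\cite{aas}.

\begin{assumption}\label{a1}
For all $x\in X$, $\theta,\theta'\in\Theta$, and $\mu\in\R^m_+$:
\begin{enumerate}
\item[(i)] $X$ and $\Theta$ are convex and compact, and $f(\cdot;\theta)$ is
convex on $X$;
\item[(ii)] $|f(x;\theta)-f(x;\theta')|\le L_f\|\theta-\theta'\|$;
\item[(iii)] $h(x;\theta)=A(\theta)x+b(\theta)$ with $\|A(\theta)\|\le\sigma_h$,
and $\|h(x;\theta)-h(x;\theta')\|\le L_h\|\theta-\theta'\|$;
\item[(iv)] $X^*(\mu;\theta)\subseteq
X^*(\mu;\theta')+\kappa_X\|\theta-\theta'\|B$, where $B$ is the closed unit
ball.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a2}
For some $q\in(0,1)$, the estimates $\theta_k\in\Theta$ satisfy
$e_k\triangleq\|\theta_k-\theta^*\|\le q^ke_0$ for all $k\ge0$.
\end{assumption}

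\begin{algorithm}
\caption{Misspecified inexact scheme of~\cite{aas}}\label{alg}
Set $\lambda_0=0$. For $k=0,1,\dots$:
\begin{enumerate}
\item[(1)] pick $x_k\in X$ with
$\cL_\rho(x_k,\lambda_k;\theta_k)\le g_\rho(\lambda_k;\theta_k)+\alpha_k$;
\item[(2)] set
$\lambda_{k+1}=\lambda_k+\rho\nabla_\lambda\cL_\rho(x_k,\lambda_k;\theta_k)$.
\end{enumerate}
\end{algorithm}

\begin{assumption}\label{a3}
The tolerances satisfy $\sum_{k\ge0}\sqrt{\alpha_k}<\infty$.
\end{assumption}

If $z_k\ge0$ is the minimizing slack at $(x_k,\lambda_k;\theta_k)$, then Step~2
reads
\begin{equation}
\lambda_{k+1}=\lambda_k+\rho\,(h(x_k;\theta_k)+z_k).\label{upd}
\end{equation}
The averages are $\bar x_k\triangleq\frac{1}{k+1}\sum_{i=0}^kx_i$ and
$\bar\lambda_k\triangleq\frac1k\sum_{i=1}^k\lambda_i$. We also write
$r_k\triangleq\|\lambda_k-\lambda^*\|$, $M_h\triangleq L_h+\kappa_X\sigma_h$,
and
\begin{align*}
\delta_k&\triangleq\sqrt{2\rho\alpha_k}+\rho M_he_k,\\
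\Delta&\triangleq\sqrt{2\rho}\sum_{k\ge0}\sqrt{\alpha_k}
+\frac{\rho M_he_0}{1-q}\ \ge\ \sum_{k\ge0}\delta_k.
\end{align*}

\noindent{\bf Remark:} The statements in~\cite{aas} call for three
clarifications. First, $\sigma_h$ is defined there by
$h(B;\theta)\subseteq\sigma_hB$. This implies $\|A(\theta)\|\le\sigma_h$, since
$2A(\theta)v=h(v;\theta)-h(-v;\theta)$. Second, $M_h$ is used there without a
definition, and its value is taken from~\cite[Prop.~2.4]{ext}. Third, the
factor $\|\theta-\theta'\|$ in (iv) is missing in~\cite{aas} and present
in~\cite[Assumption~1]{ext}. The stated constants need it. Indeed, take
$X=\Theta=[0,1]$, $f=\theta x/\epsilon$, $h=1-x$, $\theta_k=2^{-k}\epsilon$,
$\rho=1$, $\alpha_k=0$, and $\lambda^*=0$. Without the factor, $\kappa_X=1$ and
$\sigma_h=2$ are admissible, so Theorem~\ref{t1} would give
$\lambda_1\le4\epsilon$, whereas $\lambda_1=1$. The \emph{rates} hold under
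either reading (Proposition~\ref{p5}).

\smallskip
Several ingredients below are known. Lemma~\ref{l1} is a form of Xu's
one-iteration inequality~\cite[Thm.~3]{xu}, with a comparison point that need
not be feasible. Xu used that inequality to obtain $\cO(1/k)$ primal rates
under $\sum_k\alpha_k<\infty$ when $\theta^*$ is known. Dey et al.~\cite{dey}
use a misspecified inequality of this type to obtain $\cO(1/k)$ rates for a
different, single-loop scheme, under smoothness and Slater conditions.
Bounding infeasibility by summing the multiplier updates is a device of
Nedi\'c and Ozdaglar~\cite{no}. The exact step $p_i$ in the proof of
Theorem~\ref{t2} is the proximal step of~\cite{roc}, and we reprove the
classical facts about it that we need. The upper bound in Theorem~\ref{t4} is
essentially the computation in~\cite{aas}. Our contribution is
Lemma~\ref{l2} and its two applications, which replace the sensitivity and
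gradient analysis of~\cite{aas,ext} with no loss in the constants.

\section{Rate of convergence analysis}\label{sec:rate}
Theorems~\ref{t1}--\ref{t4} correspond to the theorems with the same numbers
in~\cite{aas}. Unless stated otherwise, Assumptions~\ref{a1}--\ref{a3} hold
and the iterates come from Algorithm~\ref{alg}. We first rewrite Step~1 by
means of~\eqref{id}.

\begin{lemma}\label{l1}
Let $x\in X$ and $\mu,z\in\R^m_+$ with $\mu^\top z=0$. Then
\begin{multline}
2\rho\left[\cL_0(x_k,\mu;\theta_k)-\cL_0(x,\mu;\theta_k)\right]
+\|\lambda_{k+1}-\mu\|^2\\
\le\|\lambda_k+\rho(h(x;\theta_k)+z)-\mu\|^2+2\rho\alpha_k.\label{cmp}
\end{multline}
\end{lemma}
\begin{proof}
Step~1 gives
$Q(x_k,z_k,\lambda_k;\theta_k)\le Q(x,z,\lambda_k;\theta_k)+\alpha_k$.
Apply~\eqref{id} to both sides, and use~\eqref{upd} and $\mu^\top z_k\ge0$.
\end{proof}

Next, we choose $x$ so that the bracket in~\eqref{cmp} can be discarded.

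\begin{lemma}\label{l2}
Let $\mu,z\in\R^m_+$ with $\mu^\top z=0$, and let $y\in X^*(\mu;\theta^*)$.
Then
\[
\|\lambda_{k+1}-\mu\|\le\|\lambda_k+\rho(h(y;\theta^*)+z)-\mu\|+\delta_k.
\]
\end{lemma}
\begin{proof}
By Assumption~\ref{a1}(iv), there is $x\in X^*(\mu;\theta_k)$ with
$\|x-y\|\le\kappa_Xe_k$. By Assumption~\ref{a1}(iii),
$\|h(x;\theta_k)-h(y;\theta^*)\|\le M_he_k$. For this $x$, the bracket
in~\eqref{cmp} is nonnegative. Drop it, take square roots, and apply the
triangle inequality.
\end{proof}

\begin{theorem}[\textbf{Boundedness of the multipliers}]\label{t1}
For all $k\ge0$,
\[
\|\lambda_k-\lambda^*\|\le C_\lambda\triangleq\|\lambda^*\|+\Delta.
\]
\end{theorem}
\begin{proof}
Lemma~\ref{l2} with $(y,z,\mu)=(x^*,z^*,\lambda^*)$ reads
$r_{k+1}\le r_k+\delta_k$, and $r_0=\|\lambda^*\|$.
\end{proof}

For the dual rate, we apply Lemma~\ref{l2} to the step that the scheme would
take if it made no errors.

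\begin{theorem}[\textbf{Dual suboptimality}]\label{t2}
We have $\sup_\lambda g_\rho(\lambda;\theta^*)=f^*$ and, for all $k\ge1$,
\[
f^*-g_\rho(\bar\lambda_k;\theta^*)\le\frac{B_g}{k},\qquad
B_g\triangleq\frac{\|\lambda^*\|^2}{2\rho}+\frac{C_\lambda\Delta}{\rho}.
\]
\end{theorem}
\begin{proof}
The parameter is $\theta^*$ throughout, and we omit it. For every $\lambda$,
$g_\rho(\lambda)\le Q(x^*,z^*,\lambda)=f^*$. Equality holds at $\lambda^*$,
because $Q(x,z,\lambda^*)\ge\cL_0(x,\lambda^*)\ge f^*$ for $x\in X$, $z\ge0$.

Fix $i\ge0$. Let $(y,z)$ minimize $Q(\cdot,\cdot,\lambda_i)$ over
$X\times\R^m_+$, and put $p_i\triangleq\lambda_i+\rho(h(y)+z)$.
By~\eqref{slack}, $p_i\ge0$ and $p_i^\top z=0$. For $x\in X$ and $t\in(0,1]$,
identity~\eqref{id} with $\mu=p_i$ and convexity give
\begin{align*}
0&\le Q(y+t(x-y),z,\lambda_i)-Q(y,z,\lambda_i)\\
&\le t\left[\cL_0(x,p_i)-\cL_0(y,p_i)\right]+\tfrac{\rho t^2}{2}\|A(x-y)\|^2.
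\end{align*}
Dividing by $t$ and letting $t\downarrow0$ shows that $y\in X^*(p_i)$. So
Lemma~\ref{l2} applies with $\mu=p_i$, and it gives
\begin{equation}
\|\lambda_{i+1}-p_i\|\le\delta_i.\label{close}
\end{equation}
Since $g_\rho(\lambda_i)=Q(y,z,\lambda_i)$, identity~\eqref{id} with
$\mu=\lambda^*$ and~\eqref{saddle} give
\begin{equation}
2\rho\,(f^*-g_\rho(\lambda_i))\le r_i^2-\|p_i-\lambda^*\|^2.\label{exact}
\end{equation}
By~\eqref{close} and Theorem~\ref{t1},
$\|p_i-\lambda^*\|^2\ge r_{i+1}^2-2C_\lambda\delta_i$. Summing~\eqref{exact}
therefore yields $\sum_{i=0}^k(f^*-g_\rho(\lambda_i))\le B_g$. The term $i=0$
is nonnegative, and $g_\rho$ is concave as an infimum of affine functions. The
claim follows by averaging.
\end{proof}

We turn to the primal iterates. Their $\cO(1/k)$ bounds do not depend on
Theorem~\ref{t2}.

\begin{theorem}[\textbf{Primal infeasibility}]\label{t3}
Let $C_1\triangleq(2B_g/\rho+C_\lambda^2/\rho^2)^{1/2}$ and
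$C_2\triangleq\Delta/\rho+L_he_0/(1-q)$. For all $k\ge0$, the infeasibility
$v_k\triangleq d_{\R^m_-}(h(\bar x_k;\theta^*))$ satisfies
\begin{equation}
v_k\le\frac{2\|\lambda^*\|/\rho+C_2}{k+1},\label{new}
\end{equation}
as well as the bound of~\cite{aas},
\begin{equation}
v_k\le\cV(k)\triangleq\frac{C_1}{\sqrt{k+1}}+\frac{C_2}{k+1}.\label{old}
\end{equation}
\end{theorem}
\begin{proof}
Summing~\eqref{upd} gives $\sum_{i=0}^kh(x_i;\theta_i)\le\lambda_{k+1}/\rho$
componentwise. Since $h$ is affine in $x$, this sum lies within distance
$L_h\sum_{i=0}^ke_i$ of $(k+1)h(\bar x_k;\theta^*)$. Hence
\begin{equation}
(k+1)v_k\le\frac{\|\lambda_{k+1}\|}{\rho}+L_h\sum_{i=0}^ke_i.\label{tel}
\end{equation}
Theorem~\ref{t1} gives $\|\lambda_{k+1}\|\le2\|\lambda^*\|+\Delta$, which
proves~\eqref{new}.

As $C_1\ge\sqrt2\,\|\lambda^*\|/\rho$, \eqref{new} implies~\eqref{old} for
$k\ge1$. For $k=0$, apply~\eqref{exact} with $i=0$, and then~\eqref{id} with
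$\mu=p_0$:
\[
f^*-\tfrac{1}{2\rho}\|\lambda^*\|^2\le g_\rho(0;\theta^*)
=g_0(p_0;\theta^*)-\tfrac{1}{2\rho}\|p_0\|^2.
\]
Since $g_0(p_0;\theta^*)\le f^*$, we get $\|p_0\|\le\|\lambda^*\|$. Now
\eqref{close} and~\eqref{tel} give $v_0\le\|\lambda^*\|/\rho+C_2\le\cV(0)$.
\end{proof}

\begin{theorem}[\textbf{Primal suboptimality}]\label{t4}
For all $k\ge0$,
\[
-\|\lambda^*\|\,v_k\le f(\bar x_k;\theta^*)-f^*\le\frac{U}{k+1},
\]
where $\bar C\triangleq C_\lambda+\|\lambda^*\|$ and
\[
U\triangleq\frac{\rho L_h^2e_0^2}{2(1-q^2)}
+\frac{(\bar CL_h+2L_f)e_0}{1-q}+\sum_{i\ge0}\alpha_i.
\]
In particular, the lower bound
$-\frac\rho2\cV^2(k)-\|\lambda^*\|\cV(k)$ and the upper bound $U/k$
of~\cite{aas} both hold.
\end{theorem}
\begin{proof}
{\bf Lower bound.} By~\eqref{saddle} and $\lambda^*\ge0$,
\[
f^*-f(\bar x_k;\theta^*)\le(\lambda^*)^\top h(\bar x_k;\theta^*)
\le\|\lambda^*\|\,v_k.
\]
{\bf Upper bound.} Apply Lemma~\ref{l1} with $(x,z,\mu)=(x^*,z^*,0)$. We have
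$\|h(x^*;\theta_i)+z^*\|\le L_he_i$, and replacing $\theta_i$ by $\theta^*$ in
the two objective values costs at most $2L_fe_i$. Thus
\begin{multline}
f(x_i;\theta^*)-f^*\le
\tfrac{1}{2\rho}\left(\|\lambda_i\|^2-\|\lambda_{i+1}\|^2\right)+\alpha_i\\
+(L_h\|\lambda_i\|+2L_f)e_i+\tfrac\rho2L_h^2e_i^2.\label{obj}
\end{multline}
Since $\lambda_0=0$ and $\|\lambda_i\|\le\bar C$, the right-hand sides for
$i=0,\dots,k$ sum to at most $U$. Convexity of $f(\cdot;\theta^*)$ completes
the proof.
\end{proof}

All four theorems of~\cite{aas} are now proved. As a supplement, we show that
Assumption~\ref{a1}(iv) affects only the constants.

\begin{proposition}[\textbf{Rates under weaker assumptions}]\label{p5}
Replace Assumptions~\ref{a1}--\ref{a3} by Assumption~\ref{a1}(i)--(iii) and
$\sum_k(\alpha_k+e_k)<\infty$. Then $\{\lambda_k\}$ is bounded, and
$v_k$, $|f(\bar x_k;\theta^*)-f^*|$, and $f^*-g_\rho(\bar\lambda_k;\theta^*)$
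are all $\cO(1/k)$.
\end{proposition}
\begin{proof}
Inequalities~\eqref{cmp}, \eqref{exact}, \eqref{tel}, and~\eqref{obj}, and the
lower bound in Theorem~\ref{t4}, did not use the discarded assumptions. Let
$L\triangleq L_f+L_h\|\lambda^*\|$, so that $\cL_0(x,\lambda^*;\cdot)$ is
$L$-Lipschitz. Lemma~\ref{l1} with $(x,z,\mu)=(x^*,z^*,\lambda^*)$
and~\eqref{saddle} give
\[
r_{i+1}^2\le(r_i+\rho L_he_i)^2+2\rho(\alpha_i+2Le_i).
\]
Since $\sqrt{(a+b)^2+c}\le\sqrt{a^2+c}+b$ for $a,b,c\ge0$, induction yields
\[
r_k\le\Big(r_0^2+2\rho\sum_{i<k}(\alpha_i+2Le_i)\Big)^{1/2}
+\rho L_h\sum_{i<k}e_i.
\]
So $\{\lambda_k\}$ is bounded, and the primal rates follow from~\eqref{tel},
\eqref{obj}, and the lower bound in Theorem~\ref{t4}.

For the dual rate, take $(y,z)$ and $p_i$ as in the proof of Theorem~\ref{t2}.
Use~\eqref{id} with $\mu=\lambda^*$ and~\eqref{saddle}, then Step~1, and
then~\eqref{id} with $\mu=0$:
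\begin{align*}
&f^*-Le_i+\tfrac{1}{2\rho}(r_{i+1}^2-r_i^2)\\
&\quad\le Q(x_i,z_i,\lambda_i;\theta_i)\le Q(y,z,\lambda_i;\theta_i)+\alpha_i\\
&\quad\le g_\rho(\lambda_i;\theta^*)+(L_f+L_h\|p_i\|)e_i
+\tfrac\rho2L_h^2e_i^2+\alpha_i.
\end{align*}
By~\eqref{exact} and $g_\rho(\cdot;\theta^*)\le f^*$, we have
$\|p_i-\lambda^*\|\le r_i$, so $\{p_i\}$ is bounded. Summation gives
$\sum_i(f^*-g_\rho(\lambda_i;\theta^*))<\infty$, and concavity of $g_\rho$
gives the rate.
\end{proof}

\section{Conclusion}\label{sec:con}
The rate statements of~\cite{aas} follow, with their original constants, from
identity~\eqref{id} and a suitable choice of comparison point. No smoothness or
sensitivity theory for the dual function is required. The proof also shows
that (i) the infeasibility and the absolute objective error of the averaged
iterates are $\cO(1/k)$, and (ii) the rates persist without the
pseudo-Lipschitz condition in Assumption~\ref{a1}(iv), provided that the
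learning errors and the subproblem errors are summable.

\end{document}
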